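# Slepian's Concentration Ratio and the Regret of Sinc and Squared Exponential Kernel Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The hard functions in the known lower bounds for squared exponential (SE) kernel bandits keep almost all of their energy outside the domain. We ask how the minimax regret depends on the share $\alpha$ of energy on the domain, which is Slepian's concentration ratio. We answer this for the Sinc kernel ($\kappa=1$) and the SE kernel ($\kappa=2$), uniformly over all small $\alpha$, which may vanish with the horizon $T$. Put $\nu=\min\{\alpha^{-\kappa/d},\ln T/\ln\ln T\}$. At high confidence, and up to constant factors, the problem has $\nu(\ln T/\ln\ln T)^{d-1}$ effective arms for simple regret and $\nu(\ln T/\ln\nu)^{d-1}$ for cumulative regret. Concentration therefore separates the two kernels and the two notions of regret, whose rates all agree on the full RKHS ball. For $d\ge2$, the second count is also the noise-free query complexity, and GP-UCB attains it. The lower bounds use bandlimited functions built from a Fatou–Bieberbach map.

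## 1 Introduction

In Gaussian process (GP) bandits, a learner maximizes an unknown function $f$ of RKHS norm at most $B$ over a compact set $\mathcal X\subset\mathbb R^d$. For the SE kernel, Anonymous (2026) proved a regret lower bound of order $\sqrt{TD}$ and a sample complexity lower bound of order $D/\epsilon^2$. Both have $D=(L/\ln L)^d$, with $L=\ln T$ and $L=\ln(1/\epsilon)$ respectively. The proof works inside the Sinc RKHS and uses prolate spheroidal wave functions.

Slepian & Pollak (1961) introduced those functions to maximize the ratio $\int_{\mathcal X}f^2/\int_{\mathbb R^d}f^2$. The lower bound uses the opposite end of their spectrum. Its hard functions are $O(\epsilon)$ throughout $\mathcal X$, so only a polynomially small share of the energy budget is visible to the learner. This suggests a question: *how well concentrated can a hard function be, and what is the regret at each level of concentration?*

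Table 1 gives the answer. The full lower bound survives until the concentration reaches an explicit power of $\ln L/L$. Beyond that point the single number $D$ splits into two.

**Table 1:** Effective number of arms $D$. The sample complexity is of order $\sigma^2\epsilon^{-2}D\ln(1/\delta)$ and the cumulative regret is of order $\sigma\sqrt{TD\ln(1/\delta)}$. Our bounds match up to constants when $\delta\le1/L$. Here $\nu=\min\{\alpha^{-\kappa/d},L/\ln L\}$.

| Class | Simple regret | Cumulative regret |
|---|---|---|
| Full ball, lower bound (Anonymous, 2026) | $(L/\ln L)^d$ | $(L/\ln L)^d$ |
| Concentration $\alpha$ (this work) | $\nu\,(L/\ln L)^{d-1}$ | $\nu\,(L/\ln\nu)^{d-1}$ |

**Contributions**

- **A law for all small concentrations.** We prove matching bounds with constants independent of $\alpha$, using algorithms that do not know $\alpha$. The full-ball rate persists exactly when $\alpha=O((\ln L/L)^{d/\kappa})$.
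- **Separation of simple and cumulative regret.** The two counts differ by the factor $(\ln L/\ln\nu)^{d-1}$. For fixed $\alpha$ and $d\ge2$, this factor is unbounded.
- **A faster noise-free rate.** For fixed $\alpha$ and $d\ge2$, the optimal error after $T$ exact evaluations is $\exp(-\Theta(T^{1/(d-1)}))$, against $\exp(-\Theta(T^{1/d}\ln T))$ on the full ball. Ordinary GP-UCB is optimal at every concentration level.

## 2 Related Works

**Worst-Case Bounds.** Scarlett et al. (2017) and Cai & Scarlett (2021) developed the lower bound method. Iwazaki (2026) reached $(L/\ln L)^d$ on the sphere, and Anonymous (2026) reached it on domains with interior. Ma & Scarlett (2026) obtain the same cumulative rate on the cube from a bound for general kernels and the information gain estimates of Janz et al. (2026). Their upper bound is larger by $\sqrt{\ln T}$. For exact evaluations, see Xu et al. (2024) and Iwazaki (2025). All of these results concern the full ball.

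**Instance-Dependent Bounds.** Wang et al. (2019) and Shekhar & Javidi (2022) measure the difficulty of Hölder and Matérn problems by packing near-optimal sets with compactly supported bumps. Our spaces contain no such bumps. Instead, the behavior of the maximizer set far out in $\mathbb C^d$ becomes relevant.

**Analytic Tools.** Lemma 5.2 is a version, for near-optimal sets, of the dimension count of Landau & Pollak (1962). It plays the role that Weierstrass division plays in Binyamini & Novikov (2017). The Fatou–Bieberbach construction and its trapping region are classical (Rosay & Rudin, 1988). So is extension from a hypersurface by $\bar\partial$ estimates; see Demailly (1979) for a study of growth on a transcendental curve. Our noisy algorithms adapt phased elimination with optimal designs (Lattimore & Szepesvári, 2020, Chapters 21–22) and use the Fekete point argument of Bloom et al. (2012).

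## 3 Problem Formulation and Existing Machinery

### 3.1 Basic Problem Setup

Let $\mathcal X\subset\mathbb R^d$ be compact with non-empty interior. The kernel is one of
$$k(x,y)=\prod_{i=1}^d\frac{\sin(c(x_i-y_i))}{\pi(x_i-y_i)}\quad(\kappa=1),\qquad k(x,y)=e^{-|x-y|^2/\theta}\quad(\kappa=2).$$
Its RKHS is $\mathcal H$. We study the class
$$\mathcal F_\alpha=\Big\{f\in\mathcal H:\ \|f\|_{\mathcal H}\le B,\ \int_{\mathcal X}f^2\ge\alpha B^2\Big\}.$$
For the Sinc kernel and $\|f\|_{\mathcal H}=B$, the constraint says exactly that Slepian's ratio is at least $\alpha$. The class $\mathcal F_0$ is the full ball.

A query $x_t\in\mathcal X$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Write $\Delta_f=\max_{\mathcal X}f-f$. The cumulative regret is $R_T=\sum_{t\le T}\Delta_f(x_t)$, and the simple regret of a recommendation $\hat x$ is $r_T=\Delta_f(\hat x)$.

**Conventions.** Constants $C$, and those implied by $\asymp$, depend only on $k$ and $\mathcal X$. Thresholds for "sufficiently large $L$" may also depend on $\sigma/B$, but not on $\alpha$ or $\delta$.

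We write $\|\cdot\|_S$ for the supremum norm on $S$, $\mathcal P_m$ for the real polynomials of total degree at most $m$, and $z'=(z_1,\dots,z_{d-1})$. An entire function is *real* if it is real on $\mathbb R^d$. A linear space $V$ is a *$\beta$-model on $S$* for a family of functions if every member is within $\beta$ of $V$ in $\|\cdot\|_S$.

From Section 5 on, we assume $B=1$ and $[-r,r]^d\subset\mathcal X\subset[-\frac12,\frac12]^d$. Rescaling the rewards achieves the first. A translation and dilation achieve the second, at the price of constant factors in $c$, $\theta$, $B$ and $\alpha$.

### 3.2 Change of Measure Framework

We use the following standard consequence of the chain rule and data processing for KL divergence (Kaufmann et al., 2016; Cai & Scarlett, 2021).

**Lemma 3.1 (Change of Measure).** *Suppose an algorithm halts after a possibly random number $T'\le T$ of queries. Let $\mathcal A$ be an event determined by its transcript and output, with $\mathbb P_f(\mathcal A)\ge\frac12$ and $\mathbb P_g(\mathcal A)\le\delta<\frac13$. Then*
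$$\mathbb E_f\sum_{t\le T'}(f-g)^2(x_t)\ \ge\ \sigma^2\ln\frac1{4\delta(1-\delta)}\ \ge\ \frac{\sigma^2}{C}\ln\frac1\delta.$$

## 4 Main Results: Regret at Every Small Concentration

Define
$$\nu(L)=\min\Big\{\alpha^{-\kappa/d},\frac L{\ln L}\Big\},\qquad D_{\rm sim}(L)=\nu(L)\Big(\frac L{\ln L}\Big)^{d-1},\qquad D_{\rm cum}(L)=\nu(L)\Big(\frac L{\ln\nu(L)}\Big)^{d-1}.$$
There is a constant $\alpha_0>0$ such that the following results hold for all $\alpha\in[0,\alpha_0]$, all $\delta\in(0,\frac13)$ and all sufficiently large $L$.

**Theorem 4.1 (Simple Regret).** *Let $L=\ln(B/\epsilon)$. Let $T^*$ be the least budget with which some algorithm achieves $r_T\le\epsilon$ with probability at least $1-\delta$ on every $f\in\mathcal F_\alpha$. Then*
$$\frac1C\,\frac{\sigma^2}{\epsilon^2}D_{\rm sim}(L)\ln\frac1\delta\ \le\ T^*\ \le\ C\,\frac{\sigma^2}{\epsilon^2}D_{\rm sim}(L)\ln\frac L\delta.$$

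**Theorem 4.2 (Cumulative Regret).** *Let $L=\ln\frac{B^2T}{\sigma^2\ln(1/\delta)}$. Let $R^*$ be the infimum of the bounds on $R_T$ that some algorithm meets with probability at least $1-\delta$ on every $f\in\mathcal F_\alpha$. Then*
$$\frac\sigma C\sqrt{TD_{\rm cum}(L)\ln\frac1\delta}\ \le\ R^*\ \le\ C\sigma\sqrt{TD_{\rm cum}(L)\ln\frac L\delta}.$$

In both theorems, the two sides agree up to a constant when $\delta\le1/L$.

**Theorem 4.3 (Noise-Free Queries).** *Let $d\ge2$, $\sigma=0$ and $L=\ln(B/\epsilon)$. Every deterministic algorithm needs at least $D_{\rm cum}(L)/C$ queries to guarantee $r_T\le\epsilon$ on $\mathcal F_\alpha$. GP-UCB with width $B$, reporting its best observed point, needs at most $CD_{\rm cum}(L)$.*

**Corollary 4.4 (Expected Regret).** *With $L=\ln(B^2T/\sigma^2)$, the minimax expected cumulative regret on $\mathcal F_\alpha$ lies between $C^{-1}\sigma\sqrt{TD_{\rm cum}(L)}$ and $C\sigma\sqrt{TD_{\rm cum}(L)\ln L}$.*

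The proofs are in Appendices C and D.

## 5 Proof Overview: Near-Optimal Sets and Fatou–Bieberbach Ridges

### 5.1 Concentration Forces Variation

A function that is extremely flat on $\mathcal X$ stays flat far outside it, and so has little of its energy on $\mathcal X$.

**Lemma 5.1.** *If $0<\alpha\le\alpha_0$ and $f\in\mathcal F_\alpha$, then $\|\Delta_f\|_{\mathcal X}\ge e^{-\Lambda_\alpha}$, where $\Lambda_\alpha=C\alpha^{-\kappa/d}\ln(1/\alpha)$.*

### 5.2 The Dimension of a Near-Optimal Set

Multiples of a power of $\Delta_f$ are negligible near the maximum. If $\Delta_f$ is not too small at one point, a determinant bound shows that these multiples account for most polynomials.

**Lemma 5.2 (Dimension Bound).** *Let $\|f\|_{\mathcal H}\le1$ and $\|\Delta_f\|_{\mathcal X}\ge e^{-\Lambda}$, with $\Lambda$ sufficiently large. Let $K\ge\Lambda$ and $p\in\mathbb N_+$. There is a space $V\subset\mathcal P_{C_pK}$ with*
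$$\dim V\le C_p\,\Lambda K^{d-1}(\ln\Lambda)^{-d}$$
*that is an $e^{-K}$-model on $\{x\in\mathcal X:\Delta_f(x)\le e^{-3K/p}\}$ for the real entire functions bounded by $1$ on $\{\|z\|_\infty\le2\sqrt\Lambda\}$.*

Put $m_\ell=\lceil40\ell/\ln\ell\rceil$. By Lemma E.1, for large $\ell$,
$$\mathcal P_{m_\ell}\text{ is an }e^{-5\ell}\text{-model on }\mathcal X\text{ for the unit ball of }\mathcal H,\qquad\dim\mathcal P_{m_\ell}\le\ell^d.\tag{1}$$

**Corollary 5.3.** *Let $f\in\mathcal F_\alpha$, let $\ell$ be sufficiently large, and let $S=\{x\in\mathcal X:\Delta_f(x)\le e^{-\ell/10}\}$. Then $\mathcal P_{\ell^2}$ contains:*

1. *an $e^{-5\ell}$-model on $S$ for the unit ball of $\mathcal H$, of dimension at most $CD_{\rm cum}(\ell)$;*
2. *an $e^{-m_\ell}$-model on $S$ for $\{P\in\mathcal P_{m_\ell}:\|P\|_{\mathcal X}\le1\}$, of dimension at most $CD_{\rm sim}(\ell)$.*

Item 2 applies to the error of an accurate estimate on the whole domain. Such an estimate is affordable for simple regret but not for cumulative regret.

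### 5.3 Ridges with Bounded Coordinates

Our hard functions have $n$ parallel ridges, with $M^{d-1}$ possible bumps on each. A polynomial bump of degree $M$ costs a factor $M^{CM}$ in norm, because polynomials grow at infinity. We lower this cost by choosing ridges whose coordinates stay bounded along their entire complex continuation. Write $\langle\zeta\rangle=1+|\zeta|^{1/2}$.

**Lemma 5.4 (Ridge Map).** *There are an integer $C_1\ge1$ and a real entire map $\Psi:\mathbb C^d\to\mathbb C^d$ with $\Psi(0)=0$, $D\Psi(0)=I$ and $1+|\Psi|+|D\Psi|\le e^{C_1\langle\zeta\rangle}$, such that on $W=\{\zeta:|\Psi_d(\zeta)|\le2\}$,*
$$\|\Psi(\zeta)\|_\infty\le2\qquad\text{and}\qquad|\zeta|\le C(1+|\operatorname{Im}\zeta|).$$

The first property on $W$ makes bumps cheap. The second allows a square-integrable function to equal a non-zero constant on the ridges.

### 5.4 Properties of the Hard Function Class

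**Lemma 5.5.** *For all integers $M\ge n\ge C$, there are a function $f_0$, an index set $J$ with $nM^{d-1}/C\le|J|\le nM^{d-1}$, and functions $g_j,h_j$ for $j\in J$, with the following properties on $\mathcal X$.*

1. ***Base:*** *$\|f_0\|_{\mathcal H}\le\frac12$ and $f_0\ge n^{-d/(2\kappa)}/C$.*
2. ***Uniformly small bumps:*** *$\|g_j\|_{\mathcal H}\le M^{CM}$ and $\sum_jg_j^2\le C$. Each $g_j$ is at least $\frac12$ at some maximizer of $f_0$.*
3. ***Cheap bumps:*** *$\|h_j\|_{\mathcal H}\le n^{CM}$ and $\sum_jh_j^2\le C+n^{CM}\Delta_{f_0}$. There are maximizers $(z_i)_{i\in J}$ of $f_0$ with $h_j(z_i)=\mathbb I\{i=j\}$.*

The cheap bumps may be large away from the ridges, but a learner pays regret to look there.

## 6 Discussion: Consequences and Limits

**The Concentration Threshold.** Both counts are of order $(L/\ln L)^d$ if and only if $\nu\asymp L/\ln L$. The critical concentration is therefore $(\ln L/L)^d$ for the Sinc kernel and $(\ln L/L)^{d/2}$ for the SE kernel. The fixed-bandwidth embedding of Anonymous (2026) gives the right order on the full ball, but it cannot do so between these two thresholds. Our SE construction uses bandwidth of order $\sqrt n$.

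**Constraints on the Range.** The upper bounds use concentration only through Lemma 5.1. That lemma also places $\mathcal F_\alpha$ inside the class of functions of norm at most $B$ and range at least $Be^{-\Lambda_\alpha}$. Hence, for small $a$, all our results hold for the class with range at least $aB$, with $\alpha^{-\kappa/d}$ replaced by $\ln(1/a)/\ln\ln(1/a)$.

**What Remains Open.** For constant $\delta$, and in expectation, our noisy regret bounds differ by a factor $\sqrt{\ln\ln T}$. The noise-free lower bound covers only deterministic algorithms. We make no claim of computational efficiency.

## 7 Conclusion

We determined how regret depends on Slepian's concentration ratio, from zero up to a fixed constant. Concentration limits a reward function to about $\alpha^{-\kappa/d}$ ridges' worth of competing maxima. How finely the learner must search along them depends on whether exploration is charged.

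## A Proofs of the Dimension Bounds

### A.1 Proof of Lemma 5.1

Suppose $\|\Delta_f\|_{\mathcal X}\le m^{-m}$ for a large integer $m$. Let $P$ be the degree-$m$ Taylor polynomial of $f-f(0)$ at $0$. Lemma E.1(2) gives $\|P\|_{\mathcal X}\le(Cm^{-1/\kappa})^m$.

Fix a small constant $b>0$. For $\|x\|_\infty\le bm^{1/\kappa}$, Items 2 and 3 of that lemma give
$$|f(x)-f(0)|\le2(Cb)^m\le e^{-m}.$$
Since $\|f\|_{L^2(\mathbb R^d)}\le C$, integrating over this cube yields $|f(0)|\le Cm^{-d/(2\kappa)}$. Hence $\alpha\le\int_{\mathcal X}f^2\le Cm^{-d/\kappa}$.

This fails for $m=\lceil C'\alpha^{-\kappa/d}\rceil$ with $C'$ large. For that $m$ we therefore have $\|\Delta_f\|_{\mathcal X}>m^{-m}\ge e^{-\Lambda_\alpha}$. □

### A.2 Proof of Lemma 5.2

Let $x_0$ minimize $f$ on $\mathcal X$, and let $G$ be the entire extension of $\Delta_f^p$. Then $G(x_0)\ge e^{-p\Lambda}$. By Lemma E.1, $|G|\le e^{Cp\Lambda}$ on $\{\|z\|_\infty\le2\sqrt\Lambda\}$.

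Let $\|h\|_*^2$ be the mean of $|h|^2$ over the torus $\{|z_i-x_{0,i}|=\sqrt\Lambda\text{ for all }i\}$. The monomials $((z-x_0)/\sqrt\Lambda)^\gamma$ are orthonormal for this norm. Let $\Pi$ be the orthogonal projection of the real entire functions onto $\mathcal P_m$, with $m$ chosen below. Since $\|x-x_0\|_\infty\le1$ on $\mathcal X$, Cauchy–Schwarz gives
$$\|h\|_{\mathcal X}\le C\|h\|_*,\qquad\|(I-\Pi)h\|_{\mathcal X}\le C(2/\sqrt\Lambda)^m\|h\|_*.\tag{2}$$

**Counting small singular values.** Define $Aq=\Pi(Gq)$ on $\mathcal P_m$, and put $D=\dim\mathcal P_m$. When the monomials are ordered by degree, $A$ is triangular with constant diagonal $G(x_0)$. Thus $\det A\ge e^{-p\Lambda D}$, while $\|A\|\le e^{Cp\Lambda}$.

Let $V$ be the span of the left singular vectors of $A$ with singular value below $e^{-K}$. Multiplying the singular values gives $e^{-p\Lambda D}\le e^{-K\dim V}e^{Cp\Lambda D}$. Therefore
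$$\dim V\le Cp\Lambda(m+1)^d/K.\tag{3}$$

**Approximation.** A function $h$ in the stated family has $\|h\|_*\le1$. So $\Pi h=v+Aq$ with $v\in V$ and $\|q\|_*\le e^K$, and
$$h-v=Gq+(I-\Pi)(h-Gq).$$
At points of $\mathcal X$ where $G\le e^{-3K}$, (2) bounds the right side by
$$Ce^{-2K}+C(2/\sqrt\Lambda)^m\big(1+e^{Cp\Lambda+K}\big).$$
This is at most $e^{-K}$ for $m=\lceil C_pK/\ln\Lambda\rceil$. Substituting this $m$ into (3) proves the lemma. □

### A.3 Proof of Corollary 5.3

Put $\Lambda=\Lambda_\alpha$, so that $\Lambda/\ln\Lambda\asymp\alpha^{-\kappa/d}$. If $\alpha=0$ or $\ell<\Lambda$, then $\nu(\ell)\asymp\ell/\ln\ell$, and $\mathcal P_{m_\ell}$ serves for both items by (1).

Otherwise $\nu(\ell)\asymp\Lambda/\ln\Lambda$ and $\ln\nu(\ell)\asymp\ln\Lambda$. On the polydisc of Lemma 5.2, Lemma E.1 bounds the two families by $e^{C\Lambda}$ and $(C\sqrt\Lambda)^{m_\ell}$ respectively.

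Apply Lemma 5.2 with $K=C'\ell$ for Item 1 and $K=C'm_\ell\ln\Lambda$ for Item 2. A large constant $C'$ gives the required accuracy. In both cases $\Lambda\le K\le C\ell$, so a constant $p$ ensures $3K/p\le\ell/10$. The dimensions are at most $C\nu(\ell)(\ell/\ln\Lambda)^{d-1}$ and $C\nu(\ell)m_\ell^{d-1}$, as claimed. □

## B Technical Proofs for Hard Function Class Construction

### B.1 Proof of Lemma 5.4

Let $\pi(\zeta)=(\zeta',\ \zeta_d+\sum_i\zeta_i^2)$. For $d=1$, take $\Psi=\pi$; then $W$ is bounded and there is nothing more to prove.

Now let $d\ge2$, $q=2^{d-1}$ and $\lambda=q^4$. With the convention $w_0=w_d$, define
$$F(w)_i=w_{i-1}/\lambda-w_i^2\quad(1\le i<d),\qquad F(w)_d=w_{d-1}/\lambda.$$
The equation $F(w)=y$ is solved by $w_{d-1}=\lambda y_d$, followed by $w_{i-1}=\lambda(y_i+w_i^2)$ for $i=d-1,\dots,1$. So $F^{-1}$ is a polynomial map of degree $q$ with nonnegative coefficients. The matrix $A=DF(0)$ is $1/\lambda$ times a cyclic shift, so $A^d=\lambda^{-d}I$.

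By Lemma E.3(1), there is a germ $\Phi$ with $\Phi(0)=0$, $D\Phi(0)=I$ and
$$\Phi(u)=F^{-1}(\Phi(Au)).\tag{4}$$
This equation extends $\Phi$ to all of $\mathbb C^d$. We take $\Psi=\Phi\circ\pi$.

**Positivity.** Iterating (4) gives $\Phi(\lambda^du)=F^{-d}(\Phi(u))$. Compare the homogeneous parts of degree $m\ge2$. The degree-$m$ part of $\Phi$, multiplied by $\lambda^{dm}-\lambda^d$, is a polynomial with nonnegative coefficients in the lower parts. By induction, all Taylor coefficients of $\Phi$ are nonnegative. In particular $\Psi$ is real, and $\Phi_d(te_d)\ge t$ for $t\ge0$.

**Growth.** Let $M(t)=1+\max_{\|u\|_\infty\le t}\|\Phi(u)\|_\infty$. By (4), $M(\lambda t)\le CM(t)^q$. Hence $\ln M(\lambda^j)\le Cq^j$, which gives $\ln M(t)\le C(1+t^{1/4})$. Since $\pi$ is quadratic, the bound on $\Psi$ follows. Cauchy's estimate gives the bound on $D\Psi$.

**Bounded coordinates.** Let $E=\{w:\|w'\|_\infty\ge\max(2,|w_d|)\}$. For $w\in E$ and $s=\|w\|_\infty$,
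$$\|F(w)'\|_\infty\ge s^2-s/\lambda\ge s\ge\max(2,|F(w)_d|).$$
Thus $F(E)\subset E$. Since $F^j(\Phi(u))=\Phi(A^ju)\to0$, no value of $\Phi$ lies in $E$. Therefore $\|\Phi\|_\infty\le2$ on the closed set $W_0=\{|\Phi_d|\le2\}$.

**Distance from $\mathbb R^d$.** For $u\in W_0$ we have $|\Phi_d(Au)|=|\Phi_{d-1}(u)|/\lambda\le2$. So $AW_0\subset W_0$, and hence $\lambda^{-d}W_0\subset W_0$.

By positivity, the compact segment $\{te_d:3\le t\le3\lambda^d\}$ misses $W_0$. For some $b>0$, so do the balls $\{|u-te_d|\le bt\}$ with $t$ in this range. The invariance just proved extends this to all $t\ge3$.

Let $\zeta=\xi+i\eta$ and $t=|\xi|^2$. Then
$$|\pi(\zeta)-te_d|\le|\zeta|+2|\xi||\eta|+|\eta|^2.$$
If $|\zeta|>C(1+|\eta|)$ with $C$ large, then $t\ge3$ and the right side is at most $bt$. Hence $\zeta\notin W$. □

### B.2 Bandlimited Extension from the Ridges

Fix a large integer $n$ and put $N=30C_1n$. Let $\rho=N/c$ for the Sinc kernel and $\rho=\sqrt{\theta N}$ for the SE kernel, so that $\rho\asymp n^{1/\kappa}$. We build functions of $\zeta$ and then substitute $\zeta=x/\rho$.

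If $\hat h$ is supported in $[-N,N]^d$, the Fourier formula for the norm gives
$$\|h(\cdot/\rho)\|_{\mathcal H}^2\le C\rho^d\int|\hat h(\omega)|^2e^{|\omega|^2/(4N)}\,d\omega.\tag{5}$$
For real entire $h$, define
$$[h]_j=\sup_\zeta|h(\zeta)|\exp\big(-N\|\operatorname{Im}\zeta\|_1+jC_1n\langle\zeta\rangle\big).$$
Since $\|h\|_{L^2(\mathbb R^d)}\le C[h]_1$, Lemma E.3(2) and (5) imply
$$\|h(\cdot/\rho)\|_{\mathcal H}\le e^{Cn}[h]_1.\tag{6}$$

**The ridges.** Let $t_1,\dots,t_n$ be the zeros of the $n$th Chebyshev polynomial, and put
$$\Gamma(\zeta)=\prod_{i=1}^n\big(\Psi_d(\zeta)-t_i/\rho\big),\qquad U(x)=\rho\Psi(x/\rho),\qquad\widetilde U(x)=(x',U_d(x)).$$
As $n\to\infty$, both $U$ and $\widetilde U$ tend to the identity uniformly on $\mathcal X$. For large $n$, each therefore maps $\mathcal X$ into $[-1,1]^d$. By Brouwer's fixed point theorem, each image also contains $[-r/2,r/2]^d$. We have
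$$|\Gamma|\le e^{C_1n\langle\zeta\rangle}\text{ on }\mathbb C^d,\qquad|\Gamma|\ge2^{-n}\text{ where }|\Psi_d|\ge1,\qquad|\Gamma|\le(2/\rho)^n\text{ on }\mathcal X/\rho.\tag{7}$$

**The weight.** For $\zeta=\xi+i\eta$, let
$$\varphi(\zeta)=\sum_{l=1}^d\Big(|\eta_l|-\operatorname{Re}\sqrt{1+|\eta_l|-i\xi_l}\Big).$$
Each summand is Lipschitz, harmonic off the real axis, and even in $\eta_l$. Its upward derivative on the axis is at least $\frac12$, so it is subharmonic. Hence $\varphi$ is plurisubharmonic.

For $\operatorname{Re}s>0$ we have $\sqrt{|s|/2}\le\operatorname{Re}\sqrt s\le\sqrt{|s|}$. It follows that
$$\|\eta\|_1-d\langle\zeta\rangle\le\varphi(\zeta)\le\|\eta\|_1-\langle\zeta\rangle/3.$$
With Lemma 5.4, this gives a constant $C_2\ge1$ such that
$$\varphi(\zeta)\ge|\zeta|/C_2-C_2\quad\text{on }W.\tag{8}$$

**Lemma B.1 (Extension).** *Let $H$ be real entire with $|H|\le Ae^{N\varphi}$ on $W$. There is a real entire function $\mathcal EH$ with*
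$$[\mathcal EH]_3\le e^{Cn}A,\qquad|\mathcal EH-H|\le e^{Cn}A\,\Gamma^2\ \text{ on }\mathcal X/\rho.$$

*Proof.* Fix a smooth $\chi:\mathbb C\to[0,1]$ that equals $1$ on the unit disc and is supported in the disc of radius $2$. Put $\psi=\chi\circ\Psi_d$. The form $\beta=H\Gamma^{-2}\bar\partial\psi$ is smooth, $\bar\partial$-closed, and supported in $\{1\le|\Psi_d|\le2\}$. By (7),
$$|\beta|\le C4^nA\,e^{N\varphi+C_1\langle\zeta\rangle}.$$

Apply Lemma E.3(3) with the plurisubharmonic weight $2N\varphi+4C_1\langle\zeta\rangle$ to obtain $v$ with $\bar\partial v=\beta$. This weight varies by at most $Cn$ on any unit ball. So the $L^2$ norm of $v$ on the unit ball about $\zeta$ is at most $e^{Cn}A\,e^{N\varphi(\zeta)+3C_1\langle\zeta\rangle}$.

The function $h=\psi H-\Gamma^2v$ satisfies $\bar\partial h=0$, so it is entire. The mean value inequality and (7) give
$$|h(\zeta)|\le e^{Cn}A\exp\big(N\varphi(\zeta)+(2n+3)C_1\langle\zeta\rangle\big).$$
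Since $N\varphi\le N\|\eta\|_1-10C_1n\langle\zeta\rangle$, we get $[h]_3\le e^{Cn}A$.

On a fixed ball about $0$ we have $\psi=1$. There $v$ is holomorphic and $h-H=-\Gamma^2v$. On the ball of half that radius, which contains $\mathcal X/\rho$, the mean value inequality gives $|v|\le e^{Cn}A$. Take $\mathcal EH(\zeta)=\frac12\big(h(\zeta)+\overline{h(\bar\zeta)}\big)$. □

**Lemma B.2 (Plateau).** *For each constant $K>0$, there is a real entire function $p$ with*
$$|1-p(\zeta)|\le e^{-KN+N|\zeta|/C_2}\ \text{ on }\mathbb C^d,\qquad\|p(\cdot/\rho)\|_{\mathcal H}\le C_K\,\rho^{d/2}.$$

*Proof.* Let $b=1/(2dC_2)$, and let $q$ be the density of a sum of $N$ independent uniform variables on $[-b,b]$. It is symmetric and unimodal. Chebyshev's inequality gives $q(0)\ge1/(C\sqrt N)$. Hoeffding's inequality and unimodality give $q(\omega)\le(2/|\omega|)e^{-\omega^2/(8N)}$. Hence $q(\omega)/q(0)\le Ce^{-\omega^2/(8N)}$ for all $\omega$.

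For a large constant $u$, put
$$\mu(z)=\frac1{2\pi q(0)}\Big(\frac{\sin bz}{bz}\Big)^N,\qquad p_1(z)=\int_{-u}^u\mu(z-t)\,dt,\qquad p(\zeta)=\prod_lp_1(\zeta_l).$$
Since $\hat\mu=q/q(0)$, the norm bound follows from (5) and Plancherel's theorem.

By analytic continuation, $\int_{\mathbb R}\mu(z-t)\,dt=1$ for all complex $z$. Also $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$. Consequently
$$|p_1(z)|\le C\sqrt Ne^{bN|z|}\ \text{ for all }z,\qquad|1-p_1(z)|\le C\sqrt Ne^{bN|z|}\Big(\frac2{bu}\Big)^{N-1}\ \text{ for }|z|\le\frac u2.$$
Treating the cases $\|\zeta\|_\infty\le u/2$ and $\|\zeta\|_\infty>u/2$ separately gives
$$|1-p(\zeta)|\le CN^{d/2}\Big[\Big(\frac2{bu}\Big)^{N-1}+e^{-bNu/2}\Big]e^{2bN\|\zeta\|_1}.$$
Choose $u$ large in terms of $K$. □

### B.3 Proof of Lemma 5.5

**Base.** By (8), Lemma B.1 applies to $H=1$ with $A=e^{C_2N}$. Let $w=\mathcal E1$. Then $[w]_3\le e^{Cn}$, and (7) gives $|w-1|\le\frac12$ on $\mathcal X/\rho$ for large $n$. By (6) and (7), $\|(w\Gamma^2)(\cdot/\rho)\|_{\mathcal H}\le e^{C_3n}$ for a constant $C_3$. Put $s=e^{-C_3n}$.

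Again by (8), Lemma B.1 applies to $1-p$ with $A=e^{(C_2-K)N}$. Fix the constant $K$ so large that
$$\|(\mathcal E(1-p))(\cdot/\rho)\|_{\mathcal H}\le1,\qquad|p+\mathcal E(1-p)-1|\le\tfrac14s\Gamma^2\ \text{ on }\mathcal X/\rho.$$
The function $F=p+\mathcal E(1-p)-sw\Gamma^2$ then satisfies
$$\|F(\cdot/\rho)\|_{\mathcal H}\le C_4n^{d/(2\kappa)},\qquad\tfrac14s\Gamma^2\le1-F\le2s\Gamma^2\le\tfrac12\ \text{ on }\mathcal X/\rho.$$
Set $f_0=F(\cdot/\rho)/(2C_4n^{d/(2\kappa)})$. Item 1 follows. The maximizers of $f_0$ are exactly the zeros of $\Gamma(\cdot/\rho)$ in $\mathcal X$, and
$$\Gamma(x/\rho)^2\le e^{Cn}\Delta_{f_0}(x)\qquad(x\in\mathcal X).\tag{9}$$

**Interpolation polynomials.** Let $l_1,\dots,l_m$ be the Lagrange polynomials at the zeros of the Chebyshev polynomial $T_m$. Discrete orthogonality gives Fejér's bound
$$\sum_il_i^2=\frac1m\Big(1+2\sum_{1\le i<m}T_i^2\Big)\le2\quad\text{on }[-1,1].$$
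In particular $|l_i(z)|\le(C(1+|z|))^m$ on $\mathbb C$, as in Lemma E.1(3).

Use $M$ nodes in each of the first $d-1$ coordinates and $n$ nodes in the last. Let $J$ be the set of grid points in $[-r/2,r/2]^d$, and let $Q_j$ be the corresponding tensor products. Then $|J|\asymp nM^{d-1}$, and $\sum_jQ_j^2\le2^d$ on $[-1,1]^d$. Each $j\in J$ has a preimage in $\mathcal X$ under $U$ and under $\widetilde U$. These preimages are zeros of $\Gamma(\cdot/\rho)$, so they maximize $f_0$.

**Uniformly small bumps.** Put $g_j(x)=w(x/\rho)\,Q_j(\widetilde U(x))$. Only the norm bound needs proof. Since $(1+|\zeta|)^{dM}\le(2dM)!\,e^{\langle\zeta\rangle}$ and $\rho\le CM$,
$$|Q_j(\rho\zeta',\rho\Psi_d(\zeta))|\le M^{CM}e^{2C_1n\langle\zeta\rangle}.$$
Combining this with $[w]_3\le e^{Cn}$ and (6) proves Item 2.

**Cheap bumps.** Put $H_j=Q_j(\rho\Psi)$. Because $\|\Psi\|_\infty\le2$ on $W$, we have $|H_j|\le(C\rho)^{dM}\le n^{CM}$ there. Let $h_j=(\mathcal EH_j)(\cdot/\rho)$. By (6), (8), (9) and Lemma B.1,
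$$\|h_j\|_{\mathcal H}\le n^{CM},\qquad|h_j-Q_j\circ U|\le n^{CM}\Delta_{f_0}\ \text{ on }\mathcal X.$$
Square and sum over $j$, using $\Delta_{f_0}\le C$ and $|J|\le M^d$. This gives Item 3, with $z_i$ any preimage of $i$ under $U$. □

## C Proofs of the Main Theorems

### C.1 Lower Bounds

Apply Lemma 5.5 with $n=\lfloor b\nu(L)\rfloor$ for a small constant $b$.

- For Theorem 4.1, take $M=\lfloor bL/\ln L\rfloor$. Then $M^{CM}\le e^{L/10}$ and $|J|\asymp D_{\rm sim}(L)$.
- For Theorems 4.2 and 4.3, take $M=\lfloor bL/\ln\nu(L)\rfloor$. Then $n^{CM}\le e^{L/10}$ and $|J|\asymp D_{\rm cum}(L)$.

In both cases $M\ge n$ and $|J|\le L^d$. Once $b$ is fixed, taking $\alpha_0$ small and $L$ large makes $n$ and $|J|$ exceed any given constant.

If $\|g\|_{\mathcal H}\le e^{-L/4}$, then $\|f_0+g\|_{\mathcal H}\le1$, and Item 1 of Lemma 5.5 gives
$$\int_{\mathcal X}(f_0+g)^2\ge n^{-d/\kappa}/C\ge b^{-d/\kappa}\alpha/C\ge\alpha.$$
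Every perturbation used below has norm at most $e^{-L/4}$, so all our instances lie in $\mathcal F_\alpha$.

**Theorem 4.1.** Consider a successful algorithm with budget $T$. Put $f_j=f_0+4\epsilon g_j$, so that $\max f_j\ge\max f_0+2\epsilon$. Since $\sum_jg_j^2\le C$, some $j$ satisfies
$$\mathbb E_{f_0}\Big[g_j(\hat x)^2+\frac1T\sum_tg_j(x_t)^2\Big]\le\frac C{|J|}.$$
By Markov's inequality, the event $\mathcal A=\{|g_j(\hat x)|<\frac14\}$ has probability at least $\frac12$ under $f_0$. Under $f_j$ it forces $r_T>\epsilon$, so it has probability at most $\delta$. Lemma 3.1 gives $CT\epsilon^2/|J|\ge\sigma^2\ln(1/\delta)$. □

**Theorem 4.2.** Let $\epsilon=b'\sqrt{|J|}\,e^{-L/2}$ for a small constant $b'$, and put $f_j=f_0+\epsilon h_j$. Then $\max f_j\ge\max f_0+\epsilon$. Since $\epsilon e^{L/10}\le1$,
$$\sum_j(f_j-f_0)^2\le C\epsilon^2+\epsilon\Delta_{f_0}.\tag{10}$$

Suppose an algorithm achieves $R_T\le T\epsilon/2$ with probability at least $1-\delta$ on every $f\in\mathcal F_\alpha$. Halt it just before any query that would raise $\sum_t\Delta_{f_0}(x_t)$ above $T\epsilon$. Let $T'$ be the number of queries made, and put $Z_j=\sum_{t\le T'}(f_j-f_0)^2(x_t)$. By (10), $\sum_jZ_j\le CT\epsilon^2$ surely. So some $j$ has $\mathbb E_{f_0}Z_j\le CT\epsilon^2/|J|$.

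The event $\mathcal A=\{T'=T,\ Z_j<T\epsilon^2/4\}$ has probability at least $1-\delta-C/|J|\ge\frac12$ under $f_0$. On $\mathcal A$, Cauchy–Schwarz gives
$$\sum_tf_j(x_t)\le T\max f_0+\sqrt{TZ_j}<T\max f_j-T\epsilon/2.$$
Thus $\mathbb P_{f_j}(\mathcal A)\le\delta$. Lemma 3.1 gives $CT\epsilon^2/|J|\ge\sigma^2\ln(1/\delta)$, that is, $Cb'^2\ge1$. This is false for small $b'$. Hence
$$R^*\ge T\epsilon/2=\tfrac12b'\sigma\sqrt{T|J|\ln(1/\delta)}.\qquad\square$$

**Theorem 4.3.** Run a deterministic algorithm on $f_0$, and suppose $T+1<|J|$. Some non-zero combination $h=\sum_ja_jh_j$ vanishes at all its queries and at its output. Scale it so that $\max_ja_j=\max_j|a_j|=1$. On $f_0+2\epsilon h$, the algorithm sees the same data and returns the same point. The value at that point is at most $\max f_0$, while the maximum is at least $\max f_0+2\epsilon$. □

### C.2 Upper Bounds

By Lemma E.1, the unit ball of $\mathcal H$ is uniformly Lipschitz on $\mathcal X$. Fix a finite set $\mathcal X_0\subset\mathcal X$ with $\min_{\mathcal X_0}\Delta_f\le e^{-2L}$ for every $f$ in that ball. Below, a *smallest model* is one of least dimension inside $\mathcal P_{L^2}$. Choosing it requires no knowledge of $f$ or $\alpha$, and by (1) its dimension is at most $L^d$.

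**Theorem 4.1.** First apply Lemma E.2 on $\mathcal X$ with the space $\mathcal P_{m_L}$, accuracy $\eta=L^d\epsilon$ and failure probability $\delta/2$. This takes at most $C\sigma^2\epsilon^{-2}\ln(L/\delta)+CL^{2d}$ queries and returns $\hat f\in\mathcal P_{m_L}$. Let
$$S=\{x\in\mathcal X_0:\hat f(x)\ge\max\nolimits_{\mathcal X_0}\hat f-2\eta\}.$$
On success, $S$ contains the best point of $\mathcal X_0$, and $\Delta_f\le5\eta\le e^{-L/10}$ on $S$.

Let $V$ be a smallest model on $S$ as in Corollary 5.3(2), with $\ell=L$. Then $\dim V\le CD_{\rm sim}(L)$. By (1), the residual $f-\hat f$ is within $e^{-5L}$ of some $P\in\mathcal P_{m_L}$ with $\|P\|_{\mathcal X}\le2\eta$. Its distance from $V$ on $S$ is therefore at most
$$2\eta e^{-m_L}+e^{-5L}\le\epsilon/(16L^{d/2}).$$

Apply Lemma E.2 to the residual on $S$, with accuracy $\epsilon/4$ and failure probability $\delta/2$. Recommend a maximizer over $S$ of the corrected estimate. Its regret is at most $\epsilon/2+e^{-2L}\le\epsilon$. The two stages fit within the stated budget when the first succeeds. Otherwise we stop when the budget runs out. □

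**Theorem 4.2.** Let $\eta_i=2^{1-i}e^{-L/8}$, and let $I\le L$ be the first index with $\eta_I\le e^{-L/2}$. Start from $S_1=\mathcal X_0$. Phase $i\le I$ has three steps:

1. Choose a smallest $e^{-5L}$-model $V_i$ on $S_i$ for the unit ball of $\mathcal H$.
2. Use Lemma E.2 to compute $\hat f_i$ on $S_i$, with accuracy $\eta_i$ and failure probability $\delta/L$.
3. Set $S_{i+1}=\{x\in S_i:\hat f_i(x)\ge\max_{S_i}\hat f_i-2\eta_i\}$.

After phase $I$, play any point of $S_{I+1}$. Stop at time $T$.

With probability at least $1-\delta$, no phase fails. The best point of $\mathcal X_0$ then survives, and $\Delta_f\le10\eta_i\le e^{-L/10}$ on $S_i$ for $2\le i\le I+1$. Put $D=D_{\rm cum}(L)$. Corollary 5.3(1) gives $\dim V_i\le CD$ for $i\ge2$.

Let $s=\sigma^2\ln(L/\delta)$ and $\eta_*=\sqrt{Ds/T}\ge e^{-L/2}$. Phase 1 costs at most $CL^dse^{L/4}+CL^{2d}$. Phase $i\ge2$ costs at most $CDs/\eta_i+CL^{2d}$. We use the latter bound when $\eta_i\ge\eta_*$, and bound the regret of each remaining round by $10\eta_*$. This gives
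$$R_T\le C\big(L^dse^{L/4}+L^{2d+1}+Ds/\eta_*+T\eta_*\big).$$
The last two terms each equal $\sqrt{TDs}$. The first two are smaller for large $L$, because $\sqrt{Ts}\ge\sigma^2\ln(1/\delta)e^{L/2}$. □

**Theorem 4.3.** Let $\mu_t$ be the minimum-norm interpolant of the first $t$ values. Let $s_t(x)$ be the distance in $\mathcal H$ from $k(x,\cdot)$ to the span of $k(x_1,\cdot),\dots,k(x_t,\cdot)$. GP-UCB selects $x_t\in\arg\max(\mu_{t-1}+s_{t-1})$. Since $|f-\mu_t|\le s_t$,
$$\Delta_f(x_t)\le u_t:=2s_{t-1}(x_t).$$

Let $\ell\ge\ell_0$, where $\ell_0$ is a large constant. Let $D=\lceil CD_{\rm cum}(\ell)\rceil$ be the bound in Corollary 5.3(1). We claim that fewer than $2D$ rounds have $e^{-2\ell}<u_t\le e^{-\ell}$.

Otherwise, let $E:\mathcal H\to\mathbb R^{2D}$ evaluate functions at $2D$ of these queries. By Gram–Schmidt, the product of the singular values of $E$ is at least $(e^{-2\ell}/2)^{2D}$. Every singular value is at most $C\sqrt D$. The queries lie in the set $S$ of Corollary 5.3, so the smallest $D$ singular values are at most $\sqrt{2D}\,e^{-5\ell}$. Together these bounds give $e^\ell\le CD\le C\ell^d$, which is false for large $\ell_0$.

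The same argument, with (1) in place of Corollary 5.3, shows that at most $C$ rounds have $u_t>e^{-2\ell_0}$.

Now sum over the levels $\ell=L/2,L/4,\dots$ that are at least $\ell_0$. The ratio $D_{\rm cum}(\ell)/\ell^{d-1}$ is nondecreasing there and $d\ge2$, so the sum is dominated by a geometric series. Hence at most $CD_{\rm cum}(L)$ rounds have $u_t>\epsilon$. □

## D Proof of Corollary 4.4

The lower bound follows from Theorem 4.2 with $\delta=\frac14$.

For the upper bound, run the elimination algorithm of Appendix C.2 with failure probabilities $\delta_1=e^{-L/2}$ and $\delta_i=e^{-L/2}/(L\eta_i)$ for $i\ge2$. If phase $i\ge2$ is the first to fail, every query from that phase on lies in $S_i$ and has regret at most $10\eta_i$. If phase 1 fails, each query has regret at most $C$. Failures therefore contribute at most $CTe^{-L/2}=C\sigma\sqrt T$ in expectation.

For the regret before the first failure, take $\eta_*=\sigma\sqrt{D\ln L/T}$. A phase $i\ge2$ with $\eta_i\ge\eta_*$ costs at most
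$$CD\sigma^2\eta_i^{-1}\big(\ln L+\ln(\eta_i/\eta_*)\big)+CL^{2d}.$$
These costs sum to at most $CT\eta_*$. The same bound covers phase 1, which costs at most $C\sigma^2L^{d+1}e^{L/4}+CL^{2d}$, and the remaining rounds. □

## E Helper Mathematical Lemmas

We identify each $f\in\mathcal H$ with its unique extension in the RKHS on $\mathbb R^d$, which has the same norm. Thus $\|f\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat f|^2/\hat k$. Here $\hat k$ is the indicator of $[-c,c]^d$ for the Sinc kernel, and $(\pi\theta)^{d/2}e^{-\theta|\omega|^2/4}$ for the SE kernel.

**Lemma E.1 (Growth).** *Let $\|f\|_{\mathcal H}\le1$ and $m\ge1$.*

1. *$f$ is entire, $|f(z)|\le Ce^{C|z|^\kappa}$, and $\|f\|_{L^2(\mathbb R^d)}\le C$.*
2. *For $\|z\|_\infty\le m^{1/\kappa}/2$, the degree-$m$ Taylor polynomial of $f$ at $0$ has error at most $(C\|z\|_\infty m^{-1/\kappa})^m$.*
3. *Every $P\in\mathcal P_m$ satisfies $|P(z)|\le(C(1+|z|))^m\|P\|_{\mathcal X}$.*

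*Proof.* Item 1 follows from Cauchy–Schwarz in the Fourier inversion formula and from the boundedness of $\hat k$. For Item 2, apply Cauchy's estimates on the polydisc of radius $m^{1/\kappa}$, where $|f|\le e^{Cm}$. For Item 3, expand $P$ in tensor Chebyshev polynomials on $[-r,r]^d$. This shows that its monomial coefficients have absolute sum at most $C^m\|P\|_{\mathcal X}$. □

**Lemma E.2 (Uniform Estimation).** *Let $S$ be compact and $V\subset\mathcal P_m$, with $\dim V\le D$ and $m,D\ge1$. Suppose $h$ is within $\eta/(4\sqrt D)$ of $V$ on $S$. For $\delta<\frac13$, there is a design of at most $C(D\sigma^2\eta^{-2}\ln(m/\delta)+D^2)$ queries in $S$ for which least squares in $V$ achieves $\|\hat h-h\|_S\le\eta$ with probability at least $1-\delta$.*

*Proof.* The Kiefer–Wolfowitz theorem (Lattimore & Szepesvári, 2020, Theorem 21.1) gives a distribution $\pi$ on at most $D^2$ points of $S$ under which every point has leverage at most $D$ for $V|_S$. For $N\ge D^2$, query each support point $\lceil N\pi(x)\rceil$ times. This uses at most $2N$ queries.

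The estimate has the form $\hat h(x)=\sum_t\lambda_t(x)y_t$, with $\sum_t\lambda_t(x)^2\le D/N$ and hence $\sum_t|\lambda_t(x)|\le\sqrt{2D}$. Its bias is therefore at most $3\eta/4$. Its noise part $e$ belongs to $V$, and is Gaussian with variance at most $D\sigma^2/N$ at each point of $S$.

Choose $Y\subset S$ to maximize the absolute interpolation determinant of a basis of $\mathcal P_{m^2}|_S$. The corresponding Lagrange functions are bounded by $1$ on $S$, and $|Y|\le(m^2+1)^d$. Interpolating the $m$th power of $e$ gives
$$\|e\|_S\le|Y|^{1/m}\|e\|_Y\le3^d\|e\|_Y.$$
A union bound over $Y$ shows that $\|e\|_S\le\eta/4$ with probability at least $1-\delta$, once $N\ge CD\sigma^2\eta^{-2}\ln(m/\delta)$. □

**Lemma E.3 (Classical Results).**

1. ***Poincaré linearization.*** *Let $F$ be a holomorphic germ fixing $0\in\mathbb C^d$. Suppose all eigenvalues of $A=DF(0)$ have the same modulus in $(0,1)$, so that there are no resonances. Then there is a germ $\Phi$ with $\Phi(0)=0$, $D\Phi(0)=I$ and $F\circ\Phi=\Phi\circ A$.*
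2. ***Paley–Wiener.*** *If $h$ is entire, square-integrable on $\mathbb R^d$, and $O(e^{N\|\operatorname{Im}\zeta\|_1})$ on $\mathbb C^d$, then $\hat h$ is supported in $[-N,N]^d$.*
3. ***Hörmander (1990, Theorem 4.4.2).*** *Let $\phi$ be plurisubharmonic on $\mathbb C^d$, and let $\beta$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\beta|^2e^{-\phi}<\infty$. Then $\bar\partial v=\beta$ has a solution with*
$$\int|v|^2e^{-\phi}(1+|\zeta|^2)^{-2}\le\int|\beta|^2e^{-\phi}.$$
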